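# Cones with Spectral Decompositions: Rank Rigidity and Sequential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Approximate-Karush–Kuhn–Tucker (AKKT) condition of symmetric cone programming uses only frames and eigenvalues, so it can be stated on other cones. We study the finite-dimensional proper cones in which every vector has a spectral decomposition with respect to a fixed unit, and in which an idempotent is determined by the face it generates. The length of the frames may vary, and no self-duality, symmetry, smoothness or continuity is assumed. Generalized power cones belong to this class. We prove that every cone in the class is a direct sum of symmetric cones and cones of second-order type, meaning that a dense open set of vectors has two-term decompositions. In particular, an irreducible cone in the class with at least three distinct eigenvalues throughout some nonempty open set is a cone of positive semidefinite Hermitian matrices. We deduce that, within the class, AKKT is a necessary optimality condition exactly on direct sums of symmetric cones and strictly convex cones. A relaxed form of AKKT is necessary on the whole class.

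**Keywords** Symmetric cones · Second-order cones · Spectral decomposition · Rank rigidity · Optimality conditions

## 1 Introduction

Sequential optimality conditions hold at local minimizers without constraint qualifications, and they describe the limit points of practical algorithms. The AKKT condition of nonlinear programming [5] was extended to semidefinite programming in [6], and to second-order and symmetric cone programming by Andreani, Fukuda, Haeser, Santos and Secchin [3]. These extensions treat the eigenvalues of the constraint as scalar inequalities, and use a Jordan frame to assign a multiplier to each of them.

Sequential conditions also exist for arbitrary convex cones [4], but they do not provide this reduction to scalar constraints. Decompositions for particular nonsymmetric cones have been sought for similar reasons [12]. The definition of AKKT in [3] never mentions the Jordan product. This raises the question of which cones can support such a theory.

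We show that the two settings of [3] are, in a precise sense, the only ones. We require that every vector has a spectral decomposition, and that the inactive part of a feasible vector depends only on its face. We call such cones *framed*. Their frames may have different lengths, and limits of frames need not be frames. Both phenomena occur in power cones. Our main result, Theorem 2.1, states that an irreducible framed cone is either symmetric or, like a second-order cone, has frames of length two on a dense open set. Theorem 5.2 then identifies the framed cones on which AKKT is necessary for optimality.

The closest earlier work is the spectral theory of Alfsen and Shultz [1, 2]. In finite dimensions, the nonnegative affine functions on one of their spectral convex sets form a framed cone, so Theorem 2.1 also gives the structure of these sets. Their "triangular pillow" [2, Chap. 8] shows that spectrality does not force a Jordan algebra. They obtain one under further hypotheses, such as the Hilbert ball property or ellipticity. Barnum, Müller and Ududec [8] and Barnum and Hilgert [7] assume instead that the symmetry group acts transitively on frames. Labardini-Fragoso, Neumann-Coto and Takane [11] study cones with a modular face lattice. Zimmer [13] proves a rank rigidity theorem for convex domains covered by simplices, assuming a cocompact group action. We use none of these hypotheses. The main new tools are a local maximum principle (Lemma 3.2) and a volume comparison that identifies second-order cones (Proposition 4.1).

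Section 2 introduces framed cones and states the main theorem. Sections 3 and 4 prove it. Section 5 treats optimality conditions and the augmented Lagrangian method, and Sect. 6 has final remarks.

We use the following notation. The real vector space $\mathcal E$ is finite-dimensional, $\mathcal K\subset\mathcal E$ is a closed, convex and pointed cone, and $e\in\operatorname{int}\mathcal K$. We write $u\le v$ if $v-u\in\mathcal K$, and set
$$\|u\|:=\min\{t\ge0\mid -te\le u\le te\},\qquad \lambda_{\min}(u):=\max\{t\mid te\le u\}.$$
Euclidean norms are written $|\cdot|$. A *state* is a linear functional $\sigma$ that is nonnegative on $\mathcal K$ and has $\sigma(e)=1$. Thus $\|u\|$ is the maximum of $|\sigma(u)|$ over all states. For $u\in\mathcal K$, the face generated by $u$ is $\mathcal K_u:=\{v\mid 0\le v\le tu\text{ for some }t>0\}$, and its span is $\mathcal E_u$. The vector $u$ is *extreme* if $\mathcal K_u$ is a ray. A cone is *strictly convex* if its nonzero boundary points are extreme, and *irreducible* if it is not a direct sum of two nonzero cones. A linear map is *positive* if it preserves $\le$.

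## 2 Framed Cones

**Definition 2.1** A *frame* of length $r$ is a list $(c_1,\dots,c_r)$ of extreme vectors with sum $e$ such that $\sum_i\lambda_ic_i\in\mathcal K$ if and only if all $\lambda_i\ge0$. Members of frames are called *atoms*. Sums of sublists of frames are called *idempotents*.

No product is involved in this definition. A frame is linearly independent, and $\|\sum_i\lambda_ic_i\|=\max_i|\lambda_i|$.

**Definition 2.2** The pair $(\mathcal K,e)$ is a *framed cone* if:

- **(S1)** every $u\in\mathcal E$ can be written as $u=\sum_i\lambda_ic_i$ for some frame, of any length;
- **(S2)** idempotents that generate the same face are equal.

The $\lambda_i$ are called *eigenvalues* of $u$. If $u\in\mathcal K$, the atoms with positive eigenvalue add up to an idempotent generating $\mathcal K_u$. This idempotent plays the role of the set of inactive constraints, and (S2) says that it depends only on the face.

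Symmetric cones are framed, and their frames with respect to the identity are the Jordan frames [9]. Strictly convex cones are framed for every $e$. Each extreme vector of a direct sum lies in one summand, so a direct sum is framed if and only if its summands are.

**Definition 2.3** A framed cone is *of second-order type* if every $u$ in a dense open subset of $\mathcal E$ has a frame of length two.

**Example 2.1** Let $(\mathcal C,e_0)$ be a framed cone of dimension $N\ge2$. Let $\gamma:\mathcal C\to\mathbb R_+$ be continuous, concave and positively homogeneous, and vanish exactly on the boundary. Suppose that $\gamma$ is strictly concave on interior segments that do not lie on a ray. Put
$$\mathcal K:=\{(x,w)\in\mathcal C\times\mathbb R^m\mid |w|\le\gamma(x)\},\qquad e:=(e_0,0),\qquad m\ge1 .$$
Boundary points with $w\neq0$ are extreme. Hence every vector with $w\ne0$ has a frame of length two, lying in the plane that it spans with $e$. Every other frame of $\mathcal K$ is a frame of $\mathcal C$. So $\mathcal K$ is framed and of second-order type.

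The choice $\mathcal C=\mathbb R^N_+$ and $\gamma(x)=\prod_i x_i^{\alpha_i}$, with positive weights of sum one, gives the generalized power cones. For any $\mathcal C$, one may take $\gamma$ to be the geometric mean of $\lambda_{\min}$ and $N$ linearly independent states. Thus every framed cone is a section of a cone of second-order type.

**Theorem 2.1** *Let $(\mathcal K,e)$ be an irreducible framed cone. Suppose that every vector in some nonempty open set has at least three distinct eigenvalues. Then $\mathcal K$ is the cone of squares of a simple Euclidean Jordan algebra with identity $e$, and its frames are the Jordan frames.*

*Consequently, every framed cone is a direct sum of symmetric cones and cones of second-order type.*

By the classification in [9, Chap. V], the cones in the first statement consist of the positive semidefinite Hermitian matrices of order at least three over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or of order three over the octonions.

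From now on $(\mathcal K,e)$ is framed. We write $\mathcal A$ for the set of atoms, and $\Omega_p$ for the set of states with $\sigma(p)=1$. Two atoms $c,d$ are *orthogonal* if $c+d\le e$.

**Proposition 2.1** *Let $p$ and $q$ be idempotents.*

1. *The atoms are the extreme vectors of norm one. Every list of atoms with sum $e$ is a frame.*
2. *Every $u\in\mathcal E_p$ is a combination of atoms with sum $p$, and each coefficient equals $\sigma(u)$ for some $\sigma\in\Omega_p$. In particular, $-\|u\|p\le u\le\|u\|p$, and $(\mathcal K_p,p)$ is framed.*
3. *Every face is generated by an idempotent. If $p\in\mathcal K_q$, then $q-p$ is an idempotent.*
4. *A vector determines its distinct eigenvalues and, for each of them, the sum of the corresponding atoms. In particular, a decomposition with distinct coefficients is unique.*
5. *Every state $\sigma$ has a support: a nonzero idempotent $s$ such that $\sigma(q)=1$ if and only if $s\le q$. If $\sigma(c)=1$ for an atom $c$, then $s=c$.*
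6. *If $(c_1,\dots,c_r)$ is a frame, the only atom orthogonal to all of $c_2,\dots,c_r$ is $c_1$.*

*Proof* (1) The decomposition of an extreme vector has one nonzero term. If atoms $c_i$ add up to $e$ and $\varphi_i\in\Omega_{c_i}$, then $\varphi_i(c_j)=\delta_{ij}$, so they form a frame.

(2) For large $t$, the vector $u+tp$ generates $\mathcal K_p$. By (S2), its atoms with positive eigenvalue add up to $p$. Now subtract $tp$ and use the states from (1). The norms defined by $p$ and by $e$ therefore agree on $\mathcal E_p$. So the frames of $\mathcal K_p$ are the lists of atoms with sum $p$, and they extend to frames of $\mathcal K$ by (1).

(3) Decompose a relative interior point of the face. For the second claim, write $p$ as a combination of atoms with sum $q$ and apply (S2).

(4) The least eigenvalue is $\lambda=\lambda_{\min}(u)$. The atoms of the other eigenvalues add up to the idempotent generating $\mathcal K_{u-\lambda e}$. Repeat the argument in this face.

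(5) Write the face $\mathcal K\cap\ker\sigma$ as $\mathcal K_{e-s}$ and apply (3).

(6) Such an atom $d$ satisfies $e-c_1\in\mathcal K_{e-d}$. Hence $d\le c_1$, and so $d=c_1$. □

The next lemma replaces the compactness of Jordan frames used in [3, Proposition 2.3].

**Lemma 2.1** *Let $(c_1^k,\dots,c_r^k)$ be frames converging to $(d_1,\dots,d_r)$, and let $u=\sum_i\lambda_id_i$. Then $u$ has a frame of length at least $r$. If $u$ has no longer frame, then $(d_1,\dots,d_r)$ is a frame.*

*Proof* Since $d_i\ge0$ and $\|d_i\|=1$, there is an atom $a_i\le d_i$. As $\sum_i d_i=e$, repeated use of Proposition 2.1(3) shows that $q:=e-\sum_ia_i$ is an idempotent. Each $d_i-a_i$ lies in $\mathcal K_q$, so $u-\sum_i\lambda_ia_i\in\mathcal E_q$. By Proposition 2.1(1) and (2), the $a_i$ extend to a frame of $u$. If its length is $r$, then $q=0$ and $d_i=a_i$. □

## 3 Local Structure of Framed Cones

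### 3.1 Regular Sets

Let $\ell(u)$ be the largest length of a frame of $u$. By Lemma 2.1, $\ell$ is upper semicontinuous. The same lemma and Proposition 2.1(4) give the following fact.

$(\ast)$ *If $\ell\equiv r$ near $w$ and $w$ has $r$ distinct eigenvalues, then so does every nearby vector, and the ordered decomposition is continuous near $w$.*

If idempotents $p^k$ converge to an idempotent $p$, then limits of vectors in $\mathcal E_{p^k}$ lie in $\mathcal E_p$, by Proposition 2.1(2). So $\dim\mathcal E_p$ is upper semicontinuous, and $\mathcal E_p$ varies continuously where its dimension is constant.

We call a nonempty open set $U$ *regular of rank $r$* if:

- every $u\in U$ has a decomposition $u=\sum_{i=1}^r\lambda_i(u)c_i(u)$ with $\lambda_1(u)>\dots>\lambda_r(u)$, depending continuously on $u$;
- for each $I\subset\{1,\dots,r\}$, the dimension of $\mathcal E_{p_I(u)}$ is constant on $U$, where $p_I(u):=\sum_{i\in I}c_i(u)$.

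Every nonempty open set contains a regular set. Indeed, first pass to the open subset where $\ell$ is least. Perturb the coefficients of a longest frame to make them distinct, and apply $(\ast)$. Then pass successively to the subsets where each dimension is least.

**Lemma 3.1** *Let $U$ be regular, $u_0\in U$ and $I\subset\{1,\dots,r\}$. Let*
$$w=\sum_{j\notin I}\mu_jc_j(u_0)+v,\qquad v\in\mathcal E_{p_I(u_0)},$$
*where the $\mu_j$ are distinct and larger than $\|v\|$. Then every $w'$ near $w$ can be written as*
$$w'=\sum_{j\notin I}\mu_j'c_j(u)+v',\qquad u\in U,\quad v'\in\mathcal E_{p_I(u)},$$
*where $(u,\mu',v')$ is continuous in $w'$ and equals $(u_0,\mu,v)$ at $w$.*

*Proof* Let $\Pi(u)$ be the orthogonal projection onto $\mathcal E_{p_I(u)}$ for an auxiliary inner product. Put $v_0:=\sum_{i\in I}\lambda_i(u_0)c_i(u_0)$ and
$$\Theta(u):=u+\sum_{j\notin I}\bigl(\mu_j-\lambda_j(u_0)\bigr)c_j(u)+\Pi(u)(v-v_0).$$
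The map $\Theta$ is continuous, its values have the required form, and $\Theta(u_0)=w$. For $u$ near $u_0$, the $c_j(u)$ with $j\notin I$ are the atoms of the largest eigenvalues of $\Theta(u)$, in a fixed order. By Proposition 2.1(4), $\Theta(u)$ determines these atoms. It therefore determines $p_I(u)$, $\Pi(u)$ and $u$. By invariance of domain, $\Theta$ is a homeomorphism between neighborhoods of $u_0$ and $w$. □

Apply the lemma with $w=c_i(u_0)$ and $I$ the complement of $\{i\}$. It shows that, for $w'$ near $w$, the atom $\pi(w')$ of the largest eigenvalue is unique and continuous in $w'$. The atoms near $w$ are the fixed points of $\pi$. Hence $c_i(u_0)$ *has a compact neighborhood in $\mathcal A$.*

### 3.2 A Maximum Principle

For matrices, a subspace of dimension at least two meets every hyperplane nontrivially. The next lemma is a local version of this fact.

**Lemma 3.2** *Let $c$ be an atom with a compact neighborhood in $\mathcal A$. For every atom $d$ close enough to $c$, and every idempotent $q\ge c$ with $q\ne c$, some atom $a\le q$ is orthogonal to $d$.*

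*If $\mathcal A$ is compact, the conclusion holds for every atom $d$ and every nonzero idempotent $q$ that is not an atom.*

*Proof* In the second case, put $C:=\mathcal A$. In the first, fix $\varphi\in\Omega_c$, and choose $\delta>0$ so that the atoms within distance $\delta$ of $c$ form a compact set. By Proposition 2.1(5), $\varphi<1$ on all atoms other than $c$. So, for small $\eta>0$, the compact set
$$C:=\{d\in\mathcal A\mid \|d-c\|\le\delta,\ \varphi(d)\ge1-\eta\}$$
has no point at distance exactly $\delta$ from $c$. Note that $\varphi\in\Omega_q$.

Let $M(d):=\min\{\sigma(d)\mid\sigma\in\Omega_q\}$. It suffices to prove that $M=0$ on $C$. Indeed, if $\sigma\in\Omega_q$ and $\sigma(d)=0$, then any atom below the support of $\sigma$ is as required.

Let $d$ maximize $M$ on $C$, and suppose that $M(d)>0$. Then $d\not\le q$, since otherwise a state in $\Omega_{q-d}$ would give $M(d)=0$. So no state in $\Omega_q$ takes the value $0$ or $1$ at $d$, and
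$$\kappa:=\max\{\sigma(q)\mid \sigma\text{ a state},\ \sigma(d)\in\{0,1\}\}<1 .$$

Write $d+\varepsilon q=\lambda_\varepsilon d_\varepsilon+v_\varepsilon$, where $d_\varepsilon$ is an atom of the largest eigenvalue $\lambda_\varepsilon\ge1$, and $0\le v_\varepsilon\le\|v_\varepsilon\|(e-d_\varepsilon)$. As $\varepsilon\downarrow0$, every limit of $d_\varepsilon$ has norm one and lies between $0$ and $d$. Hence $d_\varepsilon\to d$.

For $\sigma_\varepsilon\in\Omega_{d_\varepsilon}$ we have $\lambda_\varepsilon\le1+\varepsilon\sigma_\varepsilon(q)$. Limits of $\sigma_\varepsilon$ lie in $\Omega_d$, so $\lambda_\varepsilon-1\le(\kappa+o(1))\varepsilon$.

Next, suppose that $v_\varepsilon/\|v_\varepsilon\|\to y$ along a sequence. Then $0\le y\le e-d$ and $\|y\|=1$. A state with $\sigma(y)=1$ thus has $\sigma(d)=0$, and
$$(1-o(1))\|v_\varepsilon\|=\sigma(v_\varepsilon)\le\sigma(d+\varepsilon q)\le\kappa\varepsilon .$$

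It follows that $\|d+\varepsilon q-d_\varepsilon\|=\max\{\lambda_\varepsilon-1,\|v_\varepsilon\|\}\le(\kappa+o(1))\varepsilon$. Therefore
$$\sigma(d_\varepsilon)\ge\sigma(d)+(1-\kappa-o(1))\varepsilon\qquad\text{uniformly in }\sigma\in\Omega_q .$$
For small $\varepsilon$, this gives $d_\varepsilon\in C$ and $M(d_\varepsilon)>M(d)$, a contradiction. □

### 3.3 A Peirce Decomposition

Fort's theorem [10] states that an upper semicontinuous map with nonempty compact values in a metric space is lower semicontinuous on a residual set. It applies to the maps $u\mapsto\Omega_{p_I(u)}$, $I\neq\emptyset$, on a regular set $U$. We call $u\in U$ *generic* if all of them are lower semicontinuous at $u$. Generic points are dense in $U$. In this subsection we fix one and omit it from the notation.

**Lemma 3.3** *For each $I$ there is a positive projection $P_I$ onto $\mathcal E_{p_I}$ such that $\sigma\circ P_I=\sigma$ for all $\sigma\in\Omega_{p_I}$. These projections satisfy $P_Ie=p_I$ and $P_IP_J=P_{I\cap J}$. Each $\Omega_{c_i}$ consists of one state $\varphi_i$, and*
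$$\pi(c_1+h)=c_1+h-P_{\{1\}}h-P_{\{2,\dots,r\}}h+o(\|h\|).\tag{1}$$
*The analogous expansion holds at each $c_i$.*

*Proof* We may assume that $I$ is nonempty and proper. Take $w$ as in Lemma 3.1 with $v=0$. For nonzero $h^k\to0$, that lemma gives
$$w+h^k=z^k+v^k,\qquad z^k\in\mathcal K_{e-p^k},\quad v^k\in\mathcal E_{p^k},$$
where $p^k=p_I(u^k)$ and $u^k$ tends to our generic point. Given $\sigma\in\Omega_{p_I}$, choose $\sigma^k\in\Omega_{p^k}$ with $\sigma^k\to\sigma$. Since $\sigma(w)=0$ and $\sigma^k(z^k)=0$, we have
$$\sigma(v^k)\le\sigma(h^k),\qquad \sigma^k(v^k)\ge\sigma^k(h^k).$$
So any limit $(h,y)$ of $(h^k,v^k)/(\|h^k\|+\|v^k\|)$ satisfies
$$y\in\mathcal E_{p_I},\qquad\sigma(y)=\sigma(h)\quad\text{for all }\sigma\in\Omega_{p_I}.\tag{2}$$

By Proposition 2.1(2), condition (2) determines $y$ from $h$ and gives $\|y\|\le\|h\|$. In particular, $h\neq0$. Taking $h^k$ along a ray, we see that (2) is solvable for every $h$. Put $P_Ih:=y$. This is a linear projection, it is positive by Proposition 2.1(2), and $v^k=P_Ih^k+o(\|h^k\|)$.

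From (2) we get $P_Ip_J=p_{I\cap J}$. By positivity, $P_IP_J$ takes values in $\mathcal E_{p_{I\cap J}}$. It also preserves the states in $\Omega_{p_{I\cap J}}$, so it equals $P_{I\cap J}$.

For $I=\{i\}$, condition (2) shows that $\Omega_{c_i}=\{\varphi_i\}$ and $P_{\{i\}}h=\varphi_i(h)c_i$. The largest eigenvalue is the maximum over all states, so at $c_1+h$ it equals $1+\varphi_1(h)+o(\|h\|)$. Combining this with the expansion of $v^k$ for $w=c_1$ gives (1). □

The $P_I$ commute. On a joint eigenspace, the sets $I$ for which $P_I$ is the identity are closed under intersections and supersets. Hence
$$\mathcal E=\bigoplus_{S\neq\emptyset}H_S,$$
where $P_I$ acts on $H_S$ as the identity if $S\subset I$, and as zero otherwise. We have $H_{\{i\}}=\mathbb Rc_i$, and we abbreviate $H_{\{i,j\}}$ to $H_{ij}$. The following property is a postulate in [8], where it is called absence of higher-order interference.

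**Proposition 3.1** *At a generic point, $H_S=\{0\}$ whenever $|S|\ge3$.*

*Proof* Suppose that $0\neq w\in H_S$ with $|S|\ge3$, and say $1\in S$. Let $Q$ be the projection onto $H:=\bigoplus_{j>1}H_{1j}$ along the other summands. By (1), the continuous map
$$h\mapsto h-Q\pi(c_1+\varepsilon w+h)$$
is $o(\varepsilon)$ on the ball $\{h\in H\mid\|h\|\le\varepsilon\}$. For small $\varepsilon$, Brouwer's theorem gives a fixed point $h$. The atom $d:=\pi(c_1+\varepsilon w+h)$ then has $Qd=0$. Its component in $H_S$ is $\varepsilon w+o(\varepsilon)$, so $d\neq c_1$.

Fix $j>1$. By Lemma 3.2, some $\sigma\in\Omega_{c_1+c_j}$ vanishes at $d$. Since $Qd=0$,
$$0=\sigma(P_{\{1,j\}}d)=\varphi_1(d)\sigma(c_1)+\varphi_j(d)\sigma(c_j).$$
As $\varphi_1(d)>0$, we get $\sigma(c_1)=0$ and $\sigma(c_j)=1$. By Proposition 2.1(5), $d$ is orthogonal to $c_j$. This holds for all $j>1$, contradicting Proposition 2.1(6). □

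## 4 From Second-Order Cones to Symmetric Cones

Until the proof of Theorem 2.1, we assume that $\mathcal K$ is irreducible and that $U$ is a regular set of rank $r\ge3$.

### 4.1 Faces Generated by Two Atoms

Let $u\in U$, and let $x\in\mathcal E_{c_i(u)+c_j(u)}$ be small. By Proposition 2.1(2) and (4), the frames of $u$ and $u+x$ agree outside the positions $i,j$. They differ in both positions if $x$ is not a combination of $c_i(u)$ and $c_j(u)$. We then call the new frame a *small rotation* in $\{i,j\}$. Such rotations exist whenever $\dim\mathcal E_{c_i+c_j}>2$.

**Lemma 4.1** *On $U$, we have $\dim\mathcal E_{c_i+c_j}>2$ for all $i\ne j$.*

*Proof* Join $i$ and $j$ by an edge when this inequality holds. Let $I$ be a connected component. At a generic point, Proposition 3.1 gives $\mathcal E=\mathcal E_{p_I}\oplus\mathcal E_{e-p_I}$, with positive projections onto both summands. Since $\mathcal K$ is irreducible, the graph is connected.

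It remains to exclude that, say, $\{1,2\}$ and $\{2,3\}$ are edges while $\{1,3\}$ is not. A small rotation in $\{2,3\}$ replaces $c_2$ by an atom $b\neq c_2$. By Proposition 2.1(6), $b$ is not orthogonal to $c_3$. A further small rotation in $\{1,2\}$ gives an atom $d\le c_1+b$ that is close to $c_1$ and different from it.

The only atoms below $c_1+c_3$ are $c_1$ and $c_3$, so Lemma 3.2 shows that $d$ is orthogonal to $c_3$. Write $\mathcal K_{c_1+b}\cap\mathcal K_{e-c_3}=\mathcal K_s$ with $s$ an idempotent. The idempotent $s-c_1$ lies below $b$ and is not $b$. Hence $s=c_1$ and $d=c_1$, a contradiction. □

**Proposition 4.1** *For $u\in U$ and $i\neq j$, the face $\mathcal K_{c_i(u)+c_j(u)}$ is linearly isomorphic to a second-order cone.*

*Proof* Say $\{i,j\}=\{1,2\}$. Put $p:=c_1(u)+c_2(u)$ and $n:=\dim\mathcal E_p$. Interiors and boundaries of faces are taken in their spans. We use the characteristic function
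$$\psi(x):=\int_{\mathcal K_p^*}\exp(-\sigma(x))\,d\sigma,\qquad x\in\operatorname{int}\mathcal K_p ,$$
where $\mathcal K_p^*\subset\mathcal E_p^*$ is the dual cone. It is analytic, homogeneous of degree $-n$, and tends to infinity at the boundary [9, Sect. I.3]. If $g$ is an invertible positive map of $\mathcal E_p$, a change of variables gives
$$|\det g|\,\psi(gx)\le\psi(x).\tag{3}$$

*Step 1: choice of a pair of atoms.* Each $x\in\mathcal E_p$ near $x_0:=\lambda_1(u)c_1(u)+\lambda_2(u)c_2(u)$ has the form $\alpha a+\beta b$. Here $\alpha>\beta$, $a+b=p$, and $(a,b,c_3,\dots,c_r)$ is the frame of a point of $U$.

The least eigenvalue relative to $p$ is a concave function on $\mathcal E_p$. By Alexandrov's theorem, for almost every $x$ it has a second-order expansion at both $x$ and $-x$. Fix such an $x$. Scaling and adding multiples of $p$ gives such expansions at $a$ and at $b$.

So there are unique positive functionals $\varphi_a,\varphi_b$ on $\mathcal E_p$ dual to $a,b$. Put $W:=\ker\varphi_a\cap\ker\varphi_b$ and
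$$f(w):=\inf\{s\mid a+w+sb\in\mathcal K_p\},\qquad w\in W .$$
The function $f$ is convex and finite near $0$, and the expansion at $a$ gives $f(w)=O(\|w\|^2)$. Also $f(w)>0$ for $w\neq0$, because on $\mathcal K_p$ the functional $\varphi_b$ vanishes only along the ray of $a$.

*Step 2: a positive map that fixes $a$ and contracts $b$.* At every point of $U$, each $\mathcal E_{p_I}$ is the range of a positive projection sending $e$ to $p_I$. Indeed, such projections have norm at most one, so we may take limits from generic points.

A small rotation in $\{2,3\}$ replaces $b$ by some $b'\neq b$. Put $q:=a+b'$, choose such projections $P_p$ and $P_q$, and let $g:=P_pP_q|_{\mathcal E_p}$. Then $g$ is positive and $ga=a$.

From $b\le e-a$ we get $P_qb=t_1b'$ with $1-\|b-b'\|\le t_1\le1$. If $t_1=1$, composing a state of $\Omega_{b'}$ with $P_q$ would give a state equal to one at both $b$ and $b'$. So $t_1<1$. The same reasoning applies to $P_pb'$. Hence $gb=tb$, where $t<1$ and $t\to1$ as $b'\to b$. By uniqueness, $\varphi_a\circ g=\varphi_a$ and $\varphi_b\circ g=t\varphi_b$. Thus $g$ restricts to a linear map $A$ of $W$.

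*Step 3: the determinant.* In both $\mathcal K_p$ and $\mathcal K_q$, the only frame of $a$ has length two. By Lemma 2.1, the boundary points of these faces near $a$ are multiples of atoms.

Let $d$ be an atom near $a$. By Lemma 3.2, $d\le e-a'$ for some atom $a'\le q$. Then $P_qd\le q-a'$, so $P_qd$ lies on the boundary of $\mathcal K_q$. The same holds for $P_p$. Thus $g$ maps the boundary points of $\mathcal K_p$ near $a$ to boundary points, which means that
$$f(Aw)=tf(w)\qquad\text{for small }w .$$

So $A$ is invertible, and for small $s>0$ it maps $\{f\le s\}$ onto $\{f\le ts\}$. By the quadratic bound on $f$, there is $C>0$ such that
$$|\det A|^k\operatorname{vol}\{f\le s\}=\operatorname{vol}\{f\le t^ks\}\ge C\,(t^ks)^{(n-2)/2}\qquad\text{for all }k.$$
Hence $|\det g|=t|\det A|\ge t^{n/2}$.

*Step 4: identification of the face.* Let $\chi(s):=s^{n/2}\psi(a+sb)$. By (3), $\chi(ts)\le\chi(s)$ for all $s>0$. Letting $t\uparrow1$ gives $\chi'\ge0$. Exchanging the roles of $a$ and $b$, with rotations in $\{1,3\}$, gives $\chi'\le0$. So $\chi$ is constant.

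The analytic function $D:=(\psi/\psi(p))^{-2/n}$ therefore satisfies $D(p+sx)=(1+s\alpha)(1+s\beta)$ for small $s$. This holds for almost every $x$ near $x_0$, so all derivatives of $D$ at $p$ of order at least three vanish. By homogeneity, $D$ is a quadratic form. It is positive on $\operatorname{int}\mathcal K_p$ and zero on the boundary.

If $y\neq0$ is $D$-orthogonal to $p$, the line $p+\mathbb Ry$ meets the boundary, so $D(y)<0$. Thus $D$ has Lorentz signature, and $\operatorname{int}\mathcal K_p$ is a component of $\{D>0\}$. □

### 4.2 From Generic Frames to All Frames

**Proposition 4.2** *All frames have length $r$, and $\mathcal A$ is compact. For each atom $c$, the set $\Omega_c$ consists of one state $\varphi_c$. The sum of any two orthogonal atoms generates a second-order cone.*

*Proof* Let $\mathcal R$ consist of the frames, in any order, of the generic points of all regular sets of rank $r$. Let $\overline{\mathcal R}$ be its closure in $\mathcal E^r$, which is compact.

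First, take a frame in $\mathcal R$ and replace $c_i,c_j$ by any two atoms $a,b$ with the same sum. We claim that the result lies in $\overline{\mathcal R}$. Put $w:=a+2b+\sum_{l\neq i,j}\mu_lc_l$ with distinct $\mu_l>2$. Then $\ell(w)=r$, so $\ell\le r$ near $w$. Lemma 3.1 with $I=\{i,j\}$ gives $\ell\ge r$ near $w$. The claim now follows from $(\ast)$, since generic points of regular sets accumulate at $w$.

By Propositions 3.1 and 4.1, each frame in $\mathcal R$ gives linear coordinates $(\varphi_i,\xi_{ij})$ on $\mathcal E$, where the $\varphi_i$ are states, such that
$$x=\sum_i\varphi_i(x)c_i+\sum_{i<j}\iota_{ij}\,\xi_{ij}(x),\qquad |\xi_{ij}(x)|^2\le\varphi_i(x)\varphi_j(x)\ \text{ if }x\in\mathcal K .\tag{4}$$
Here $\iota_{ij}$ maps a Euclidean space onto $H_{ij}$, and
$$\mathcal K_{c_i+c_j}=\{\alpha c_i+\beta c_j+\iota_{ij}\zeta\mid\alpha,\beta\ge0,\ |\zeta|^2\le\alpha\beta\}.\tag{5}$$
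For a unit vector $\zeta$, put
$$a(\theta):=\cos^2\theta\,c_i+\sin^2\theta\,c_j+\cos\theta\sin\theta\,\iota_{ij}\zeta .$$
By the claim, replacing $c_i,c_j$ by $a(\theta),a(\theta+\pi/2)$ gives a member of $\overline{\mathcal R}$.

The maps in (4) are uniformly bounded, because $\|\iota_{ij}\zeta\|=|\zeta|$, and $|\xi_{ij}(x)|\le1$ for $0\le x\le e$. Passing to subsequences, every member of $\overline{\mathcal R}$ has coordinates satisfying (4), the inclusion $\supset$ in (5), and the replacement property.

Fix such a member. By (4), each $c_i$ is extreme and equality holds in (5). In particular, the member is a frame.

Let $\sigma\in\Omega_{c_i}$. For any pair $j<l$, at least one of $\sigma(c_j)$ and $\sigma(c_l)$ is zero. Nonnegativity on the cone (5) then forces $\sigma\circ\iota_{jl}=0$. So $\sigma=\varphi_i$. Being unique, the states $\varphi_i$ depend continuously on the member of $\overline{\mathcal R}$.

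We finish with the idea of Jacobi's eigenvalue method. Given $u\in\mathcal E$, maximize $(\varphi_1(u),\dots,\varphi_r(u))$ lexicographically over $\overline{\mathcal R}$. For $i<j$, by (4), the state of $a(\theta)$ is
$$\cos^2\theta\,\varphi_i+\sin^2\theta\,\varphi_j+2\cos\theta\sin\theta\,\zeta^T\xi_{ij}.$$
The replacement leaves the first $i-1$ states unchanged, so the value of this state at $u$ is largest for $\theta=0$. Differentiating gives $\xi_{ij}(u)=0$. By (4), $u$ is a combination of the maximizing frame.

Applying this to vectors with distinct coefficients, and using Proposition 2.1(4), shows that every frame lies in $\overline{\mathcal R}$. All assertions follow. □

### 4.3 The Jordan Product

The last step follows the construction of Alfsen and Shultz [1].

*Proof of Theorem 2.1* The given open set contains a regular set of rank $r\ge3$, so Proposition 4.2 applies.

Let $c\neq d$ be atoms, let $p$ be the idempotent generating $\mathcal K_{c+d}$, and put $b:=p-c$. Then $b$ is an atom. Otherwise Lemma 3.2 would give an atom $a\le p$ orthogonal to both $c$ and $d$, and we would have $a\le p\le e-a$, which is impossible.

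So $\mathcal K_p$ is a second-order cone. Choose coordinates in it with $p=(1,0)$, $c=\frac12(1,\zeta)$ and $d=\frac12(1,\zeta')$. Then
$$\varphi_c(d)=\tfrac12(1+\zeta^T\zeta')=\varphi_d(c).$$
Since atoms span $\mathcal E$, this symmetry yields a symmetric bilinear form with $\langle c,\cdot\rangle=\varphi_c$ for every atom $c$. Frames are orthonormal, so by (S1) the form is an inner product.

For an idempotent $q$, let $\Pi_q$ be the orthogonal projection onto $\mathcal E_q$. If $a\le e-c$ is an atom, then $\varphi_a$ is nonnegative on $\mathcal K_p$ and vanishes at $c$. So it equals $\varphi_a(b)\varphi_b$ on $\mathcal E_p$. This shows that
$$\Pi_{e-c}\,d=\langle b,d\rangle b.\tag{6}$$
In particular, $\Pi_{e-c}$ is positive. Define $T_c:=\frac12(\mathrm{Id}+\Pi_c-\Pi_{e-c})$. Then $T_cc=c$, and (6) gives
$$T_cd=\tfrac12\bigl(c+d-(1-\langle c,d\rangle)p\bigr)=T_dc .$$

By this symmetry, $c\mapsto T_c$ extends to a linear map $u\mapsto T_u$, and $u\circ v:=T_uv$ is a commutative product. Each $T_u$ is self-adjoint. Orthogonal atoms have product zero. So $u\circ u=\sum_i\lambda_i^2c_i$ for $u=\sum_i\lambda_ic_i$, the identity is $e$, and the cone of squares is $\mathcal K$.

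Suppose that $c$ and $d$ are orthogonal. The positive map $\Pi_{e-c}$ sends $e-d$ to $e-c-d$, so it preserves $\mathcal E_{e-d}$. Being self-adjoint, it commutes with $\Pi_{e-d}$. The other pairs of projections appearing in $T_c$ and $T_d$ have nested or orthogonal ranges. Hence $T_c$ and $T_d$ commute, and therefore so do $T_u$ and $T_{u\circ u}$. This is the Jordan identity. The algebra is simple because $\mathcal K$ is irreducible. Its primitive idempotents are the extreme vectors of norm one, so its Jordan frames are our frames.

For the second statement, split an arbitrary framed cone into irreducible summands. A summand with a regular set of rank at least three is symmetric, and so is a half-line. In any other summand, all regular sets have rank two. Their union is open and dense. □

## 5 Optimality Conditions on Framed Cones

Let $(\mathcal K,e)$ be any framed cone. Give $\mathcal E$ an arbitrary inner product, and let $\mathcal K^*$ be the dual cone. For continuously differentiable $F:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal E$, consider
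$$\text{Minimize } F(x),\quad\text{subject to } G(x)\in\mathcal K.\tag{NCP}$$

**Definition 5.1** A feasible point $x^*$ satisfies *relaxed AKKT* if there are $x^k\to x^*$, $\sigma^k\in\mathcal K^*$, frames $(c_1^k,\dots,c_r^k)\to(d_1,\dots,d_r)$ and numbers $\lambda_i\ge0$ such that
$$\nabla F(x^k)-JG(x^k)^*\sigma^k\to0,\qquad G(x^*)=\sum_i\lambda_id_i,\qquad \lambda_i>0\ \Rightarrow\ \langle\sigma^k,c_i^k\rangle=0 .$$
It satisfies *AKKT* if, in addition, $(d_1,\dots,d_r)$ is a frame.

On a symmetric cone, with its identity and a compatible inner product, this is the AKKT condition of [3, Definition 3.3]. That condition clearly implies ours. Conversely, $\sigma^k$ lies in the face generated by the $c_i^k$ with $\lambda_i=0$. We can diagonalize it within this face and pass to a subsequence.

The safeguarded augmented Lagrangian method [3, Algorithm 5.1] takes the following form for (NCP). Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$ and tolerances $\epsilon_k\to0$. At iteration $k$, choose $\hat\mu^k$ in a fixed bounded subset of $\mathcal K^*$, and find $x^k$ such that
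$$|\nabla F(x^k)-JG(x^k)^*\sigma^k|\le\epsilon_k,\qquad \sigma^k:=\operatorname{proj}_{\mathcal K^*}\bigl(\hat\mu^k-\rho_kG(x^k)\bigr).$$
Put $v^k:=(\sigma^k-\hat\mu^k)/\rho_k$. Keep the penalty parameter if $k=1$ or $|v^k|\le\tau|v^{k-1}|$, and multiply it by $\gamma$ otherwise.

The next result restates in terms of frames an argument known for general cones [4].

**Theorem 5.1** *On a framed cone, relaxed AKKT holds at every local minimizer of (NCP), and at every feasible limit point of the method above.*

*Proof* Consider a subsequence of iterates converging to a feasible point $x^*$. By Moreau's decomposition,
$$z^k:=G(x^k)+v^k=\operatorname{proj}_{\mathcal K}\bigl(G(x^k)-\hat\mu^k/\rho_k\bigr),\qquad\langle\sigma^k,z^k\rangle=0 .$$
If $\{\rho_k\}$ is bounded, then $v^k\to0$. Otherwise $\hat\mu^k/\rho_k\to0$. In both cases $z^k\to G(x^*)$.

Write $z^k=\sum_i\lambda_i^kc_i^k$, and pass to a subsequence on which the length is constant and all eigenvalues and atoms converge. If $\lim_k\lambda_i^k>0$, complementarity gives $\langle\sigma^k,c_i^k\rangle=0$ for large $k$.

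For a local minimizer $x^*$, let $x^k$ minimize $F(x)+\frac12|x-x^*|^2+\frac k2\operatorname{dist}(G(x),\mathcal K)^2$ on a small closed ball around $x^*$. Comparison with $x^*$ shows that $x^k\to x^*$. Stationarity of $x^k$ then allows the same argument, with $\hat\mu^k=0$ and $\rho_k=k$. □

Whether the multipliers can be attached to the actual eigenvalues of $G(x^*)$ depends on the cone.

**Theorem 5.2** *For a framed cone $(\mathcal K,e)$, the following are equivalent.*

- *(a) AKKT holds at every local minimizer of every problem (NCP).*
- *(b) AKKT holds at every minimizer of (NCP) whenever $n=1$ and $F,G$ are affine.*
- *(c) $\mathcal K$ is a direct sum of symmetric cones and strictly convex cones.*

*In this case, AKKT also holds at every feasible limit point of the augmented Lagrangian method.*

*Proof* Under (c), all frames have the same length. By Lemma 2.1, limits of frames are frames, so relaxed AKKT coincides with AKKT. Theorem 5.1 then gives (a) and the last assertion. Clearly (a) implies (b).

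Suppose that (c) fails. By Theorem 2.1, some summand is of second-order type and not strictly convex. We take $G$ constant and equal to the unit in all other summands. Since frames split along summands, we may assume that $\mathcal K$ itself is this summand.

A nonzero boundary point that is not extreme needs at least three atoms. So the largest frame length is some $r\ge3$. By Lemma 2.1, the frames of length $r$ form a compact set. Hence so does the set $\Sigma$ of states that equal one at some atom of such a frame.

Choose $u$ with $\ell(u)=2$, and let $\varphi$ minimize $\sigma(u)$ over $\Sigma$. Adding a multiple of $e$ to $u$, we may assume that
$$\varphi(u)=0,\qquad \sigma(u)\ge0\quad\text{for all }\sigma\in\Sigma .$$
Let $(c_1,\dots,c_r)$ be a frame with $\varphi(c_r)=1$. Then $u\notin\mathcal E_{e-c_r}$, since otherwise Proposition 2.1 would give $\ell(u)\ge3$. Define
$$F(x):=-x,\qquad G(x):=\sum_{i=1}^{r-1} i\,c_i+xu,\qquad x\in\mathbb R .$$

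Since $\varphi(G(x))=0$, feasibility requires $G(x)\in\mathcal K_{e-c_r}$. So $x^*=0$ is the only feasible point, and it is a minimizer.

The only frame of $G(0)$ is $(c_1,\dots,c_r)$. In an AKKT sequence, each $\sigma^k$ would thus vanish on $r-1$ atoms of a frame of length $r$. It would be a nonnegative multiple of a state in $\Sigma$. But then $F'(x^k)-\langle\sigma^k,u\rangle\le-1$ for all $k$. So (b) fails. □

**Example 5.1** Consider the power cone
$$\mathcal K=\{(y,w)\in\mathbb R^3_+\times\mathbb R\mid |w|^3\le y_1y_2y_3\},\qquad e=(1,1,1,0),$$
with $F(x)=-x$ and $G(x)=(1,2,0,x)$. The only feasible point is $0$. The first three coordinate vectors form the only frame of length three. An AKKT multiplier must therefore be a multiple of $(0,0,1,0)$, and AKKT fails. Relaxed AKKT holds by Theorem 5.1, through frames of length two whose limit is not a frame.

## 6 Conclusions

Under (S1) and (S2), an irreducible cone with at least three distinct eigenvalues on a nonempty open set is symmetric, and its Jordan product can be recovered from its frames. So the eigenvalue approach of [3] reaches no new irreducible cones of generic rank three or more. The remaining freedom lies in the cones of second-order type. Among them, AKKT is necessary for optimality exactly on the strictly convex ones, and the others require its relaxed form.

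We have not enumerated the cones of second-order type, and Example 2.1 shows that they contain every framed cone as a section. We also do not know whether the decomposition in Theorem 2.1 remains valid without (S2).

## References

1. Alfsen, E.M., Shultz, F.W.: State spaces of Jordan algebras. Acta Math. **140**, 155–190 (1978)
2. Alfsen, E.M., Shultz, F.W.: Geometry of State Spaces of Operator Algebras. Birkhäuser, Boston (2003)
3. Andreani, R., Fukuda, E.H., Haeser, G., Santos, D.O., Secchin, L.D.: Optimality conditions for nonlinear second-order cone programming and symmetric cone programming. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02338-6
4. Andreani, R., Gómez, W., Haeser, G., Mito, L.M., Ramos, A.: On optimality conditions for nonlinear conic programming. Math. Oper. Res. **47**(3), 2160–2185 (2022)
5. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)
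6. Andreani, R., Haeser, G., Viana, D.S.: Optimality conditions and global convergence for nonlinear semidefinite programming. Math. Program. **180**, 203–235 (2020)
7. Barnum, H., Hilgert, J.: Strongly symmetric spectral convex bodies are Jordan algebra state spaces. arXiv:1904.03753 (2019)
8. Barnum, H., Müller, M.P., Ududec, C.: Higher-order interference and single-system postulates characterizing quantum theory. New J. Phys. **16**, 123029 (2014)
9. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
10. Fort, M.K., Jr.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102 (1951)
11. Labardini-Fragoso, D., Neumann-Coto, M., Takane, M.: Cones and convex bodies with modular face lattices. arXiv:0903.0643 (2009)
12. Lu, Y., Yang, C.-Y., Chen, J.-S., Qi, H.-D.: The decompositions with respect to two core non-symmetric cones. J. Global Optim. **76**, 155–188 (2020)
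13. Zimmer, A.: A higher rank rigidity theorem for convex real projective manifolds. arXiv:2001.05584 (2020)
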